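\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tw}{\widetilde w}
\newcommand{\bv}{\overline v}
\newcommand{\ba}{\overline\alpha}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{The Solodov--Svaiter proximal-point method follows the Tikhonov path: sharp last-iterate and variation bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong convergence of the proximal-point method is usually obtained either by Tikhonov regularization or by the half-space projections of Haugazeau and of Solodov and Svaiter. We prove that the second device implicitly carries out the first. For every maximal monotone operator, the $k$-th exact Solodov--Svaiter iterate lies within $5d_0k^{-1/4}$ of the Tikhonov path, where $d_0$ is the initial distance to the solution set. Consequently, the residual of the last iterate is $O(k^{-1/4})$, and the cubic variation of the iterates is $O(d_0^3)$. The latter bound quantifies strong convergence without any regularity assumption. All these exponents are optimal, already in $\R^3$. If there is no solution, the method recovers the element of least norm in the closure of the range of the operator. The results extend to a safeguarded inertial method with relative errors, whereas one unsafeguarded inertial step can destroy both the path estimate and the variation bound.

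\medskip\noindent
2020 Mathematics Subject Classification: 47H05, 47J25, 65K15, 90C33.
\end{abstract}

\section{Introduction}

Let $T$ be a maximal monotone operator on a real Hilbert space $\Ha$. This paper concerns the inclusion
\begin{equation}\label{eq:prob}
0\in T(x),
\end{equation}
whose solution set is denoted by $\So$. When $\So\neq\emptyset$, the proximal-point (PP) method converges weakly to a solution \cite{Roc76}, but not always strongly \cite{Gul91}. There are two classical remedies. One is to follow the \emph{Tikhonov path}
\begin{equation}\label{eq:path}
p(t)=(I+tT)^{-1}x_0,\qquad t>0,
\end{equation}
as in the theorems of Browder and Halpern \cite{Bro67,Hal67}. The other goes back to Haugazeau \cite{Hau68} and was developed for \eqref{eq:prob} by Solodov and Svaiter \cite{SS00}. With exact resolvents and a fixed $\lambda>0$, it reads
\begin{equation}\label{eq:ss}
\begin{gathered}
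y_k=(I+\lambda T)^{-1}x_k,\qquad v_k=(x_k-y_k)/\lambda,\qquad x_{k+1}=P_{H_k\cap W_k}(x_0),\\
H_k=\{z\mid \inner{z-y_k}{v_k}\le0\},\qquad W_k=\{z\mid\inner{z-x_k}{x_0-x_k}\le 0\}.
\end{gathered}
\end{equation}
Both $p(t)$ and $x_k$ converge strongly to $x^*=P_\So(x_0)$. We put $d_0=\norm{x^*-x_0}$.

Our point of departure is the work of Alves, Navarro Caballero, Geremia and Marcavillaca \cite{ANGM}. They add inertia to the inexact form of \eqref{eq:ss}, prove strong convergence, and show that the \emph{best} of the first $k$ residuals is $O(k^{-1/2})$. That estimate does not control the current iterate, because the residuals are not monotone. Nor does it measure strong convergence, since the weakly convergent PP method satisfies it too. We settle both issues for \eqref{eq:ss} by showing that \eqref{eq:path} and \eqref{eq:ss} have nearly the same trajectory.

\medskip\noindent
\textbf{Main contributions.} For the method \eqref{eq:ss}, with $\So\ne\emptyset$ in (i)--(iii), we prove the following.
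\begin{enumerate}[label=(\roman*)]
\item There are nondecreasing parameters $t_k\ge\lambda\sqrt{k/12}$ such that
\[
\norm{x_k-p(t_k)}\le 5d_0\,k^{-1/4}\qquad\text{for all }k\ge1.
\]
Thus every convergence rate for Tikhonov regularization yields a rate for $\norm{x_k-x^*}$ (Theorems \ref{th:main} and \ref{th:rate}).
\item The last iterate satisfies $\lambda\norm{v_k}\le\norm{x_{k+1}-x_k}\le5d_0k^{-1/4}$ (Theorem \ref{th:rate}).
\item For all indices $k_0<k_1<\cdots$,
\[
\sum_j\norm{x_{k_{j+1}}-x_{k_j}}^3\le1200\,d_0^3
\]
(Theorem \ref{th:var}). In particular, the iterates make $O((d_0/\rho)^3)$ successive jumps of length at least $\rho$, whatever the operator and the dimension.
\item If $\So=\emptyset$, the iterates escape along the Tikhonov path. A computable multiple of $x_0-x_k$ converges to the element of least norm in $\overline{\operatorname{ran}}\,T$ (Theorem \ref{th:inf}).
\item The exponents $1/2$ and $1/4$ in (i), $1/4$ in (ii) and $3$ in (iii) cannot be improved (Theorem \ref{th:sharp}).
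\end{enumerate}
The upper bounds are proved, with other constants, for Algorithm 1 below. It allows inertia and the relative errors of \cite{ANGM}, subject to simple safeguards. Some safeguard is necessary: the analogues of (i) and (iii) are false for the inertial method of \cite{ANGM} (Proposition \ref{pr:inertia}).

\medskip\noindent
\textbf{Most related works.} Bauschke and Combettes \cite{BC01} turned Haugazeau's construction into a general weak-to-strong principle, and Nakajo and Takahashi \cite{NT03} studied it for nonexpansive maps; see also the survey \cite{Com24}. Pang \cite{Pan15} proved an $O(k^{-1/2})$ rate for the distance to the limit in Haugazeau's algorithm, under a linear metric inequality. We know of no earlier uniform last-iterate or variation bound for \eqref{eq:ss}. For $\So=\emptyset$, it was shown in \cite{SS00} that the iterates are well defined and unbounded. The well-definedness argument there restricts $T$ to a large ball, and Lemma \ref{lm:cut} may be viewed as a quantitative form of that idea.

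Variation inequalities are a standard substitute for rates in ergodic theory: the Ces\`aro means of a linear contraction have bounded square variation \cite{JOR96}. The Tikhonov path has bounded square variation too, by Halpern's argument \cite{Hal67}, which Kohlenbach \cite{Koh11} made quantitative. The exponent for \eqref{eq:ss} is therefore different from both. Item (iv) is a counterpart of Pazy's theorem \cite{Paz71} on iterates of nonexpansive maps.

\medskip\noindent
\textbf{Organization of the paper.} Section \ref{sec:pre} collects known facts. Section \ref{sec:main} contains the algorithm and the main theorems. Section \ref{sec:inf} treats inclusions without solutions, and Section \ref{sec:sharp} constructs the examples.

\subsection{General notation}
We write $\operatorname{Gra}T$ and $\operatorname{ran}T$ for the graph and range of $T$, and $P_C$ for the projection onto a closed convex set $C$. The closure of $\operatorname{ran}T$ is convex, and $\widehat v$ denotes its element of least norm. See \cite{BC11} for this and other standard facts.

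After a translation, \emph{we take $x_0=0$ from now on}. We also exclude the trivial case $0\in\So$. If $\So\ne\emptyset$, then
\[
\mathcal B=\{x\mid\inner{x^*-x}{x}\ge0\}
\]
is the ball having $[0,x^*]$ as a diameter. Any two of its points are at distance at most $d_0$.

\section{Preliminaries and basic results}\label{sec:pre}

For $\varepsilon\ge0$, the relation $v\in T^\varepsilon(y)$ means that $\inner{y-y'}{v-v'}\ge-\varepsilon$ for all $(y',v')\in\operatorname{Gra}T$. Let $\sigma\in[0,1)$ and $\tau=1-\sigma^2$. As in \cite{SS01,ANGM}, we call $(y,v,\varepsilon)$ a \emph{$\sigma$-approximate solution at $(w,\lambda)$} if $v\in T^\varepsilon(y)$ and
\begin{equation}\label{eq:crit}
\norm{\lambda v+y-w}^2+2\lambda\varepsilon\le\sigma^2\big(\norm{\lambda v}^2+\norm{y-w}^2\big).
\end{equation}
Expanding the square shows that \eqref{eq:crit} is equivalent to
\begin{equation}\label{eq:crit2}
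\inner{w-y}{v}-\varepsilon\ge\frac{\tau}{2\lambda}\big(\norm{\lambda v}^2+\norm{y-w}^2\big).
\end{equation}
If $v=0$, this forces $\varepsilon=0$ and $w=y\in\So$. If $\sigma=0$, then $\varepsilon=0$, $y=(I+\lambda T)^{-1}w$ and $\lambda v=w-y$.

The next lemma is classical, and we include its short proof. Put $\mu(t)=\norm{p(t)}/t$, and note that $-p(t)/t\in T(p(t))$.

\begin{lemma}\label{lm:path}
\begin{enumerate}[label=\emph{(\alph*)}]
\item The path $p$ is continuous, $\mu$ is nonincreasing, and
\[
\norm{p(t')-p(t)}^2\le\norm{p(t')}^2-\norm{p(t)}^2\qquad\text{for }t\le t'.
\]
\item If $\So\neq\emptyset$, then $p(t)\in\mathcal B$ and $p(t)\to p(\infty):=x^*$ as $t\to\infty$. If $\So=\emptyset$, then $\norm{p(t)}\to\infty$.
\item We have $-p(t)/t\to\widehat v$. If $\widehat v\in T(\widehat y)$, then $\norm{p(t)/t+\widehat v}\le\norm{\widehat y}/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
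(a) Let $t<t'$, $p=p(t)$ and $p'=p(t')$. Monotonicity gives $\inner{p'-p}{p}\ge\frac{t}{t'-t}\norm{p'-p}^2$. This implies the displayed inequality. It also implies $\norm{p'-p}\le(t'/t-1)\norm p$, which gives the other two claims.

(b) If $\So\neq\emptyset$, monotonicity against $(x^*,0)$ gives $p(t)\in\mathcal B$. Whenever $\norm{p(t)}$ stays bounded, $p(t)$ converges by (a), and its limit lies in $\So$ because the graph is closed. Since $\So\cap\mathcal B=\{x^*\}$, both claims follow.

(c) Let $u=-p(t)/t$, which is bounded for $t\ge1$. For $(y,v)\in\operatorname{Gra}T$, monotonicity gives $\inner{u}{u-v}\le\norm y\norm{u-v}/t$. Hence $\lim\mu(t)\le\norm v$, and so $\mu(t)\to\norm{\widehat v}$. Since $\inner{\widehat v}{u-\widehat v}\ge0$, the number $\norm{u-\widehat v}^2$ is bounded both by $\norm u^2-\norm{\widehat v}^2$ and by $\inner{u}{u-\widehat v}$. These two bounds prove the two claims.
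\end{proof}

\section{A safeguarded inertial inexact proximal-point algorithm}\label{sec:main}

In this section $T$ is any maximal monotone operator. We do not assume that it has a zero unless we say so.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1.} Input: $x_{-1}=x_0=0$, $\sigma\in[0,1)$ and $\theta\in(0,1]$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Choose $\alpha_k\ge0$ and put $w_k=x_k+\alpha_k(x_k-x_{k-1})$. Let $\tw_k$ be the projection of $w_k$ onto the ball with center $x_0$ and radius $R_k:=\norm{x_k}$.
\item Choose $\lambda_k>0$ and find a $\sigma$-approximate solution $(y_k,v_k,\varepsilon_k)$ at $(\tw_k,\lambda_k)$. Put $m_k=\inner{\tw_k-y_k}{v_k}-\varepsilon_k$.
\item Put $x_{k+1}=P_{H_k\cap W_k}(0)$, where
\[
H_k=\{z\mid\inner{\tw_k-z}{v_k}\ge\theta m_k\},\qquad W_k=\{z\mid\inner{z-x_k}{x_k}\ge0\}.
\]
\end{enumerate}}}

\medskip
The following conditions are in force throughout Sections \ref{sec:main} and \ref{sec:inf}.

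\begin{assumption}\label{ass}
We have $\alpha_0=0$ and $\alpha_k\le\ba<\infty$. For some integer $q\ge1$, any $q$ consecutive terms of $\{\alpha_k\}$ include a zero. Moreover, one of the following holds:
\begin{itemize}
\item[\emph{(E)}] $\sigma=0$, $\theta=1$ and $\lambda_k\equiv\lambda$;
\item[\emph{(I)}] $\theta<1$ and $0<\underline\lambda\le\lambda_k\le\overline\lambda$ for all $k$.
\end{itemize}
\end{assumption}

Define
\[
L=\nu=\lambda\ \text{ in case (E)},\qquad
L=\frac{\overline\lambda}{2\tau(1-\theta)},\quad\nu=\frac{\theta\tau\underline\lambda}{2}\ \text{ in case (I)},
\]
and let $\kappa=\sqrt{3q}\,(1+\ba)L/\nu\ge\sqrt3$. We have $m_k=\lambda\norm{v_k}^2$ in case (E), and \eqref{eq:crit2} applies in case (I). Thus in both cases
\begin{equation}\label{eq:nu}
\theta m_k\ge\nu\norm{v_k}^2.
\end{equation}

Some comments on the algorithm are in order.
\begin{enumerate}[label=(\roman*)]
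\item The method \eqref{eq:ss} is case (E) with $\ba=0$ and $q=1$, so that $\kappa=\sqrt3$. Every firmly nonexpansive map on $\Ha$ is a resolvent. Hence this case includes Haugazeau's scheme for any such map, and the method of \cite{NT03} with a constant coefficient for a nonexpansive map on $\Ha$.
\item There are three safeguards relative to \cite{ANGM}. The inertial point is pulled toward $x_0$, which corresponds to a nonpositive value of their parameter $\beta_k$. The inertia is switched off from time to time. Finally, in case (I) the cut is slightly shallower than theirs, which is the one with $\theta=1$. The bound $\ba$ and the tolerance $\sigma<1$ remain arbitrary.
\item The extragradient, Tseng and forward-backward steps produce $\sigma$-approximate solutions at any given point \cite[Sections 4 and 5]{ANGM}. Case (I) thus applies to all three. We leave open whether $\theta=1$ can be allowed when $\sigma>0$.
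\end{enumerate}

\subsection{Convergence analysis}

The usual analysis rests on the inclusion $\So\subset H_k$. Our first observation is that the half-spaces also contain points on, or just beyond, the Tikhonov path, with norm only slightly larger than $R_k$. Define
\[
\begin{aligned}
z(t)&=(1+L/t)\,p(t), & \ell(t)&=\norm{p(t)} &&\text{in case (E)},\\
z(t)&=p(t), & \ell(t)&=\norm{p(t)}-L\mu(t) &&\text{in case (I)}.
\end{aligned}
\]
In both cases $\ell$ is continuous and nondecreasing, $p(t)$ lies on the segment $[0,z(t)]$, and
\begin{equation}\label{eq:zl}
\ell(t)\le\norm{p(t)}\le\norm{z(t)}=\ell(t)+L\mu(t).
\end{equation}
As $t\to\infty$, $\ell(t)$ tends to $d_0$ if $\So\ne\emptyset$, and to $\infty$ otherwise.

\begin{lemma}\label{lm:cut}
At every iteration $k$ and for every $t>0$,
\[
\inner{\tw_k-z(t)}{v_k}-\theta m_k\ge\mu(t)\big(\ell(t)-R_k\big).
\]
\end{lemma}
\begin{proof}
We omit the argument $t$. From $v_k\in T^{\varepsilon_k}(y_k)$ and $-p/t\in T(p)$ we get
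\begin{equation}\label{eq:mono}
\inner{\tw_k-p}{v_k}-m_k=\inner{y_k-p}{v_k}+\varepsilon_k\ge\inner{p-y_k}{p}/t.
\end{equation}
In case (E), subtract $\lambda\inner{p}{v_k}/t$ from both sides and use $y_k+\lambda v_k=\tw_k$. This gives
\[
\inner{\tw_k-z}{v_k}-m_k\ge\inner{p-\tw_k}{p}/t\ge\mu(\norm p-R_k).
\]
In case (I), let $b=\norm{y_k-\tw_k}$. By \eqref{eq:crit2}, $(1-\theta)m_k\ge b^2/(4L)$. Hence \eqref{eq:mono} gives
\[
\inner{\tw_k-p}{v_k}-\theta m_k\ge\frac{b^2}{4L}+\mu(\norm p-R_k-b)\ge\mu(\norm p-R_k)-L\mu^2.\qedhere
\]
\end{proof}

Suppose that $x_{k+1}$ is defined, and put $s_k=\norm{x_{k+1}-x_k}$, with $s_{-1}=0$. Since $x_{k+1}\in W_k$,
\begin{equation}\label{eq:steps}
s_k^2\le R_{k+1}^2-R_k^2.
\end{equation}
The constraints in Step 3 are affine, so there are multipliers $a_k,c_k\ge0$ with
\begin{equation}\label{eq:kkt}
x_{k+1}=c_kx_k-a_kv_k,\quad c_k\inner{x_{k+1}-x_k}{x_k}=0,\quad a_k\big(\inner{\tw_k-x_{k+1}}{v_k}-\theta m_k\big)=0.
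\end{equation}
Fix any such pair. Then, for all $z\in\Ha$,
\begin{equation}\label{eq:id}
\inner{z-x_{k+1}}{x_{k+1}}=c_k\inner{z-x_k}{x_k}+a_k\big(\inner{\tw_k-z}{v_k}-\theta m_k\big).
\end{equation}
Define
\begin{equation}\label{eq:A}
A_0=0,\qquad A_{k+1}=c_kA_k+a_k,\qquad \bv_k=-x_k/A_k\quad(k\ge1).
\end{equation}
By \eqref{eq:kkt}, $-x_k$ is a combination of $v_0,\dots,v_{k-1}$ with nonnegative coefficients whose sum is $A_k$. Since $0\notin\So$, we have $v_0\ne0$, so $0\notin H_0$ and $R_k\ge R_1>0$. Therefore $A_k>0$ for $k\ge1$, and $\bv_k$ is an average of the past residuals.

\begin{proposition}\label{pr:basic}
Algorithm 1 is well defined, and the following statements hold.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $\ell(t)\ge R_k$, then $z(t)\in H_k\cap W_k$.
\item For all $k\ge1$ and $t>0$,
\begin{equation}\label{eq:agg}
\mu(t)\big(\ell(t)-R_k\big)\le\norm{\bv_k}\big(\ell(t)+L\mu(t)-R_k\big).
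\end{equation}
\item If $\So\ne\emptyset$, then $x_k\in\mathcal B$ and $\norm{x_k-x^*}^2\le d_0^2-R_k^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $x_0,\dots,x_k$ are defined. We claim that
\begin{equation}\label{eq:slack}
\inner{z(t)-x_j}{x_j}\ge A_j\mu(t)\big(\ell(t)-R_j\big)\qquad(0\le j\le k).
\end{equation}
Both sides vanish for $j=0$. If the claim holds for $j<k$, then \eqref{eq:id} and Lemma \ref{lm:cut} bound the left side for $j+1$ from below by $A_{j+1}\mu(t)(\ell(t)-R_j)$. As $R_j\le R_{j+1}$, the claim follows.

Now (a) follows from \eqref{eq:slack} and Lemma \ref{lm:cut}. For (b), bound the left side of \eqref{eq:slack} by $R_j(\norm{z(t)}-R_j)$ and divide by $A_j$. Next, every $z\in\So$ satisfies $\inner{\tw_j-z}{v_j}\ge m_j\ge\theta m_j$. Thus \eqref{eq:id} gives $\So\subset H_k\cap W_k$ by induction, and $x^*\in W_k$ is statement (c).

If $\So=\emptyset$, then (a) applies for large $t$. So $H_k\cap W_k\neq\emptyset$ in all cases, and $x_{k+1}$ is defined.
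\end{proof}

When $\So\neq\emptyset$, part (c) shows that either $x_k\notin\So$ and $R_k<d_0$, or $x_j=x^*$ for all $j\ge k$. For $k\ge1$ put
\[
\delta_k=L\min_{1\le j\le k}\norm{\bv_j}\ \text{ if }x_k\notin\So,\qquad\delta_k=0\ \text{ if }x_k\in\So.
\]
This sequence is nonincreasing. Our second observation is an inequality of Hardy type: the averages $\bv_k$ inherit square summability from the residuals.

\begin{proposition}\label{pr:hardy}
For all $k\ge1$, we have $\sum_{j=1}^k\delta_j^2\le\kappa^2R_k^2$. In particular, $\delta_k\le\kappa R_k/\sqrt k$.
\end{proposition}
\begin{proof}
\emph{Step 1: the residuals.} Since $R_i\ge R_{i-1}$, we have $\norm{w_i}\ge R_i$, and so $\norm{\tw_i}=R_i$. In particular $\inner{\tw_i-x_i}{x_i}\le0$. Taking $z=\tw_i$ in \eqref{eq:id}, we obtain
\[
a_i\theta m_i\le\inner{x_{i+1}-\tw_i}{x_{i+1}}=\tfrac12\big(R_{i+1}^2-R_i^2+\norm{x_{i+1}-\tw_i}^2\big).
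\]
The projection defining $\tw_i$ is nonexpansive and fixes $x_i$, so
\begin{equation}\label{eq:xw}
\norm{x_{i+1}-\tw_i}\le s_i+\ba s_{i-1}.
\end{equation}
By \eqref{eq:nu}, \eqref{eq:steps} and Minkowski's inequality, it follows that
\begin{equation}\label{eq:av}
\nu\sum_{i<k}a_i\norm{v_i}^2\le(1+\ba)^2R_k^2.
\end{equation}

\emph{Step 2: their averages.} Put $B_0=0$ and $B_i=R_i^2/A_i$ for $i\ge1$. We claim that
\begin{equation}\label{eq:B}
B_{i+1}-B_i+\tfrac12a_i\norm{\bv_{i+1}}^2\le\tfrac32a_i\norm{v_i}^2.
\end{equation}
Let $\vartheta=a_i/A_{i+1}\in[0,1]$. By \eqref{eq:kkt}, $R_{i+1}^2=c_iR_i^2-a_i\inner{v_i}{x_{i+1}}$. Dividing by $A_{i+1}$ gives
\[
B_{i+1}=(1-\vartheta)B_i+a_i\inner{v_i}{\bv_{i+1}}.
\]
If $\norm{\bv_{i+1}}\le\norm{v_i}$, then $B_{i+1}-B_i\le a_i\norm{v_i}^2$, and \eqref{eq:B} follows. Otherwise $\vartheta<1$, because $\vartheta=1$ implies $\bv_{i+1}=v_i$. Subtracting the identity $\vartheta B_{i+1}=a_i\norm{\bv_{i+1}}^2$, we find
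\[
(1-\vartheta)(B_{i+1}-B_i)=a_i\inner{v_i-\bv_{i+1}}{\bv_{i+1}}\le\tfrac12a_i\big(\norm{v_i}^2-\norm{\bv_{i+1}}^2\big)\le0.
\]
Thus $B_{i+1}-B_i\le0$, the factor $1-\vartheta$ may be dropped, and \eqref{eq:B} holds again. Summing \eqref{eq:B} and using \eqref{eq:av}, we get
\begin{equation}\label{eq:abv}
\nu\sum_{i<k}a_i\norm{\bv_{i+1}}^2\le3(1+\ba)^2R_k^2.
\end{equation}

\emph{Step 3: the weights.} Suppose that $\alpha_i=0$ and $x_i\notin\So$, so that $\tw_i=x_i$ and $v_i\ne0$. From $x_{i+1}\in W_i$ and \eqref{eq:id} with $z=x_i$,
\[
s_i^2\le\inner{x_{i+1}-x_i}{x_{i+1}}=a_i\theta m_i.
\]
From $x_{i+1}\in H_i$ we get $\theta m_i\le s_i\norm{v_i}$. Together with \eqref{eq:nu}, these inequalities give $a_i\ge\theta m_i/\norm{v_i}^2\ge\nu$.

For each $j\in[1,k]$ with $x_j\notin\So$, choose $i\ge0$ with $j-q\le i<j$ and $\alpha_i=0$. Then $\delta_j^2\le L^2a_i\norm{\bv_{i+1}}^2/\nu$. Each $i$ is chosen at most $q$ times, so \eqref{eq:abv} completes the proof.
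\end{proof}

\begin{theorem}[The iterates follow the Tikhonov path]\label{th:main}
Let $T$ be maximal monotone, with or without zeros, and let Assumption \ref{ass} hold. There is a nondecreasing sequence $\{t_k\}_{k\ge1}$ in $(0,\infty]$, with $t_k=\infty$ only if $x_k\in\So$, such that for all $k\ge1$:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $t_k\ge L\sqrt k/(2\kappa)$;
\item $R_k\le\norm{p(t_k)}\le R_k+4\delta_k$;
\item $\max\big\{\norm{x_k-p(t_k)}^2,\ \norm{x_{k+1}-x_k}^2\big\}\le8\delta_k(R_k+2\delta_k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $x_k\in\So$, take $t_k=\infty$. Otherwise $\delta_k>0$, and we define
\[
t_k=\min\{t\ge L\mid \ell(t)\ge R_k\ \text{ and }\ L\mu(t)\le2\delta_k\}.
\]
This closed set contains all large $t$. Indeed, if $\So\ne\emptyset$, then $\ell(t)\to d_0>R_k$ and $\mu(t)\to0$. If $\So=\emptyset$, then $\ell(t)\to\infty$, and \eqref{eq:agg} gives $\lim\mu(t)\le\norm{\bv_j}$ for all $j$. The sets shrink as $k$ grows, so $\{t_k\}$ is nondecreasing. Also,
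\[
t_k=\norm{p(t_k)}/\mu(t_k)\ge LR_k/(2\delta_k),
\]
and (a) follows from Proposition \ref{pr:hardy}.

We next show that
\begin{equation}\label{eq:ell}
\ell(t_k)\le R_k+2\delta_k.
\end{equation}
We have $\ell(L)=R_1$ in case (E), since there $x_1=y_0=p(\lambda)$, and $\ell(L)=0$ in case (I). So \eqref{eq:ell} holds if $t_k=L$. If $t_k>L$, continuity forces $\ell(t_k)=R_k$ or $L\mu(t_k)=2\delta_k$, and only the second alternative needs an argument. Choose $j\le k$ with $\delta_k=L\norm{\bv_j}$. Then \eqref{eq:agg}, at the index $j$ and at $t=t_k$, reads
\[
2\big(\ell(t_k)-R_j\big)\le\ell(t_k)+2\delta_k-R_j.
\]
Since $R_j\le R_k$, this proves \eqref{eq:ell}.

Let $z=z(t_k)$. By \eqref{eq:zl} and \eqref{eq:ell}, $R_k\le\norm{p(t_k)}\le\norm z\le R_k+4\delta_k$, which gives (b). By Proposition \ref{pr:basic}(a), $z\in H_k\cap W_k$. Hence $R_{k+1}\le\norm z$, and \eqref{eq:steps} together with $z\in W_k$ gives
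\[
\max\{s_k^2,\norm{z-x_k}^2\}\le\norm z^2-R_k^2\le8\delta_k(R_k+2\delta_k).
\]
Finally, the function $r\mapsto\norm{x_k-rz/\norm z}$ is nondecreasing for $r\ge R_k$. So $\norm{x_k-p(t_k)}\le\norm{x_k-z}$, and (c) follows.
\end{proof}

\subsection{Iteration-complexity analysis}

In this subsection $\So\ne\emptyset$. Put $\varphi(t)=d_0^2-\norm{p(t)}^2$. By Lemma \ref{lm:path}, $\varphi$ is nonincreasing and tends to zero.

\begin{theorem}[Last-iterate estimates]\label{th:rate}
For all $k\ge1$,
\begin{align}
\max\big\{\norm{x_k-p(t_k)}^2,\ \norm{x_{k+1}-x_k}^2\big\}&\le10d_0\delta_k\le\frac{10\kappa d_0^2}{\sqrt k},\label{eq:r1}\\
\norm{x_k-x^*}^2&\le\varphi\Big(\frac{L\sqrt k}{2\kappa}\Big)+\frac{8\kappa d_0^2}{\sqrt k}.\label{eq:r2}
\end{align}
In particular $x_k\to x^*$. Moreover, for all $k\ge2$ we have $v_k\in T^{\varepsilon_k}(y_k)$ with
\begin{equation}\label{eq:r3}
\norm{v_k}\le\frac{(1+\ba)\sqrt{10\kappa}\,d_0}{\nu\,(k-1)^{1/4}},\qquad
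\varepsilon_k\le\frac{10\kappa\sigma^2(1+\ba)^2d_0^2}{\tau\theta\nu\sqrt{k-1}}.
\end{equation}
\end{theorem}
\begin{proof}
If $\delta_k\le d_0/8$, the first inequality in \eqref{eq:r1} follows from Theorem \ref{th:main}(c). Otherwise it holds because $x_k$, $x_{k+1}$ and $p(t_k)$ lie in $\mathcal B$. The second inequality is Proposition \ref{pr:hardy}.

Theorem \ref{th:main}(b) gives $\norm{p(t_k)}^2-R_k^2\le8d_0\delta_k$. By Proposition \ref{pr:basic}(c), we then have $\norm{x_k-x^*}^2\le\varphi(t_k)+8d_0\delta_k$. This implies \eqref{eq:r2}.

Let $e=s_k+\ba s_{k-1}$. From \eqref{eq:nu}, $x_{k+1}\in H_k$ and \eqref{eq:xw}, we get $\nu\norm{v_k}^2\le\theta m_k\le e\norm{v_k}$. Hence $\norm{v_k}\le e/\nu$ and $\theta m_k\le e^2/\nu$. By \eqref{eq:crit} and \eqref{eq:crit2}, $\varepsilon_k\le\sigma^2m_k/\tau$. Now \eqref{eq:r3} follows from \eqref{eq:r1}.
\end{proof}

Any rate for $\norm{x_k-x^*}$ must depend on $T$, as Theorem \ref{th:sharp}(a) shows. The following quantitative form of strong convergence does not.

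\begin{theorem}[Cubic variation]\label{th:var}
For all indices $0\le k_0<k_1<\cdots$,
\[
\sum_j\norm{x_{k_{j+1}}-x_{k_j}}^3\le650\,\kappa\,d_0^3.
\]
\end{theorem}
\begin{proof}
Fix $1\le i<j$, and put $D=\norm{x_j-x_i}\le d_0$ and $\Pi=\norm{p(t_j)}^2-\norm{p(t_i)}^2\ge0$. We claim that
\begin{equation}\label{eq:D}
D^3\le16d_0\Pi+640d_0\sum_{k=i}^{j-1}\delta_ks_k.
\end{equation}
This is clear if $\Pi\ge D^2/16$, so assume that $\Pi<D^2/16$. Let $n$ be the first index in $[i,j)$ with $10d_0\delta_n\le D^2/16$, and let $n=j$ if there is none. If $n<j$, then \eqref{eq:r1}, $\delta_j\le\delta_n$ and Lemma \ref{lm:path}(a) give
\[
\norm{x_j-x_n}\le\norm{x_j-p(t_j)}+\sqrt\Pi+\norm{p(t_n)-x_n}\le3D/4.
\]
So $\norm{x_n-x_i}\ge D/4$, whether or not $n<j$. For $i\le k<n$ we have $D^2<160d_0\delta_k$. Therefore
\[
D^3/4\le D^2\sum_{k=i}^{n-1}s_k\le160d_0\sum_{k=i}^{n-1}\delta_ks_k,
\]
which proves \eqref{eq:D}.

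Now sum \eqref{eq:D} over consecutive pairs of the given indices. The terms $\Pi$ add up to at most $d_0^2$. By the Cauchy--Schwarz inequality, \eqref{eq:steps} and Proposition \ref{pr:hardy}, $\sum_{k\ge1}\delta_ks_k\le\kappa d_0^2$. A pair starting at the index $0$ contributes at most $d_0^3$. The total is at most $(17+640\kappa)d_0^3\le650\kappa d_0^3$.
\end{proof}

We add three remarks.
\begin{enumerate}[label=(\roman*)]
\item The estimate \eqref{eq:r2} gives rates for ill-posed problems, where error bounds fail. For example, let $T(x)=M(x-x^*)$ with $M$ bounded, linear and monotone, and assume the source condition $x_0-x^*=M^*u$. Then
\[
\varphi(t)\le2\inner{x^*}{x^*-p(t)}=-2\inner{u}{p(t)}/t\le2\norm ud_0/t,
\]
and so $\norm{x_k-x^*}=O(k^{-1/4})$.
\item Among more than $650\kappa(d_0/\rho)^3$ nonoverlapping intervals of indices, there is one on which the iterates have diameter less than $\rho$. This is a rate of metastability in the sense of \cite{Koh11}, independent of $T$ and $\Ha$.
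\item The last-iterate residual is $O(k^{-1/2})$ for the plain PP method \cite{BL78} and $O(k^{-1})$ for Halpern's iteration \cite{Lie21}. Since our exponent $1/4$ is optimal, the projection step in \eqref{eq:ss} has a worst-case cost that best-iterate bounds do not reveal.
\end{enumerate}

\section{Inclusions without solutions}\label{sec:inf}

Theorem \ref{th:main} does not require a solution, so it also describes how the method diverges. The vector $\bv_k$ in \eqref{eq:A} costs one scalar update per iteration.

\begin{theorem}[Asymptotics in the inconsistent case]\label{th:inf}
Suppose that $\So=\emptyset$. Then:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $R_k\to\infty$, and for all $k\ge4\kappa^2$,
\[
\Big\|\frac{x_k}{\norm{x_k}}-\frac{p(t_k)}{\norm{p(t_k)}}\Big\|\le\frac{4\sqrt\kappa}{k^{1/4}}.
\]
\item If $\widehat v\ne0$, then $x_k/\norm{x_k}\to-\widehat v/\norm{\widehat v}$. If in addition $\widehat v\in T(\widehat y)$, then for all $k\ge4\kappa^2$,
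\[
\Big\|\frac{x_k}{\norm{x_k}}+\frac{\widehat v}{\norm{\widehat v}}\Big\|\le\frac{4\sqrt\kappa}{k^{1/4}}+\frac{2\kappa\norm{\widehat y}}{L\norm{\widehat v}\sqrt k}.
\]
\item $\bv_k\to\widehat v$ strongly.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the inequality $\big\|a/\norm a-b/\norm b\big\|\le\norm{a-b}/\norm a$ for $0<\norm a\le\norm b$. It holds because the projection onto a ball is nonexpansive.

(a) We have $t_k\to\infty$ and $\norm{p(t_k)}\le(1+4\kappa/\sqrt k)R_k$. So $R_k\to\infty$ by Lemma \ref{lm:path}(b). For $k\ge4\kappa^2$ we have $2\delta_k\le R_k$, and Theorem \ref{th:main}(c) gives $\norm{x_k-p(t_k)}^2\le16\kappa R_k^2/\sqrt k$. Apply the inequality above with $a=x_k$ and $b=p(t_k)$.

(b) Apply it with $a=-\widehat v$ and $b=p(t_k)/t_k$, and use (a), Lemma \ref{lm:path}(c) and Theorem \ref{th:main}(a).

(c) Letting $t\to\infty$ in \eqref{eq:agg} gives $\norm{\bv_k}\ge\norm{\widehat v}$. For large $k$, choose $t'_k\ge L$ with $\ell(t_k')=R_k/2$. Then $t'_k\to\infty$, and for large $k$ the inequality \eqref{eq:agg} gives
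\[
\norm{\bv_k}\le\frac{\mu(t_k')}{1-2L\mu(t'_k)/R_k}\longrightarrow\norm{\widehat v}.
\]
Thus $\norm{\bv_k}\to\norm{\widehat v}$, which suffices if $\widehat v=0$. If $\widehat v\neq0$, the direction of $\bv_k$ converges to that of $\widehat v$ by (b).
\end{proof}

\section{Sharpness of the estimates}\label{sec:sharp}

All our examples come from screw motions of $\R^3=\R\times\mathbb C$, and use $\lambda=1$. Fix $h\in(0,1/16]$ and $\omega\in\mathbb C$ with $\eta:=|\omega|^2=\operatorname{Re}\omega>0$, so that $|1-2\omega|=1$. For $x=(r,\xi)$ put
\[
Y(x)=(r+h,(1-\omega)\xi),\qquad V(x)=x-Y(x)=(-h,\omega\xi).
\]
We call $(Y(x),V(x))$ the \emph{screw pair} at $x$. By the \emph{product} of two pairs $(y,v)$ and $(y',v')$ we mean $\inner{y-y'}{v-v'}$. Any two screw pairs have product zero.

\begin{lemma}\label{lm:screw}
For $x=(r,\xi)$ with $r>0$ and $\rho=|\xi|>0$, let $R^2=r^2+\rho^2$ and
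\begin{equation}\label{eq:ac}
a=\frac{(h^2+\eta\rho^2)R^2}{\rho^2\,[h^2+\eta r^2+2\eta hr+\eta(1-\eta)\rho^2]},\qquad c=1-\frac{a(hr-\eta\rho^2)}{R^2}.
\end{equation}
If $c\ge0$, define the successor of $x$ by
\begin{equation}\label{eq:succ}
x^+=cx-aV(x)=\Big(r+\frac{a\rho^2(h+\eta r)}{R^2},\ (c-a\omega)\xi\Big).
\end{equation}
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $c\ge0$ and the screw pair at $x$ lies in $\operatorname{Gra}T$, then the method \eqref{eq:ss} maps $x$ to $x^+$.
\item Let $x_k=(r_k,\xi_k)$, $1\le k\le N$, satisfy $x_{k+1}=x_k^+$ for $k<N$, with $1\le r_k\le2$ and $|\xi_k|^2\le h/4$. Then there is a maximal monotone $T$ with $d_0\le3$ for which \eqref{eq:ss} generates $x_1,\dots,x_N$ with $v_k=V(x_k)$. Moreover, $p(s/h)=(s,0)$ for $r_1+h\le s\le5/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $V=V(x)$. Then $\norm V^2=h^2+\eta\rho^2$ and $\inner Vx=\eta\rho^2-hr$, and the denominator of $a$ equals $\norm V^2R^2-\inner Vx^2$. Hence $\inner{x^+-x}{x}=0$ and $\inner{x-x^+}{V}=\norm V^2$. So $x^+$ lies on the boundary of both half-spaces and has nonnegative multipliers. It is therefore the projection.

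(b) Consider the screw pairs with $r_1\le r\le5/2$ and $|\xi|^2\le h/4$, together with the pairs $(x_1,-x_1)$ and $((3,0),0)$. The product of a screw pair with $(x_1,-x_1)$ is
\[
(r+h-r_1)(r_1-h)+\inner{(1-2\omega)\xi}{\xi_1}-|\xi_1|^2\ge h(1-h)-h/2\ge0.
\]
The remaining products are $h(3-r-h)\ge0$ and $r_1(3-r_1)-|\xi_1|^2\ge0$. So these pairs form a monotone set. Let $T$ be a maximal monotone extension of it. Then $(3,0)\in\So$, the first iterate is $(I+T)^{-1}0=x_1$, and (a) gives the later ones. The last claim follows from $(-h,0)\in T(s,0)$.
\end{proof}

We say that the iterates make \emph{$n$ jumps of length $\rho$} if there are indices $k_0<\dots<k_n$ with $\norm{x_{k_{j+1}}-x_{k_j}}\ge\rho$ for all $j<n$.

\begin{theorem}[Optimality of the exponents]\label{th:sharp}
For every sufficiently large $N$, each of the following occurs for the method \eqref{eq:ss} with $\lambda=1$ and some maximal monotone operator on $\R^3$ with $d_0\le3$.
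\begin{enumerate}[label=\emph{(\alph*)}]
\item We have $\norm{x_N-p(t)}\ge N^{-1/4}/5$ for all $t$, and $\norm{x_N-p(t)}\ge1/2$ for all $t\in[6\sqrt N,\infty]$. Moreover, the iterates make at least $N^{3/4}$ jumps of length $N^{-1/4}/9$.
\item We have $\norm{v_N}\ge N^{-1/4}/4$.
\end{enumerate}
In particular, Theorem \ref{th:var} fails for every exponent smaller than $3$.
\end{theorem}
\begin{proof}
In both parts let $h=1/(3\sqrt N)$.

(a) \emph{A helix.} Take $\eta=4h$, $\omega=\eta+i\sqrt{\eta(1-\eta)}$ and $x_1=(1,\sqrt h/2)$. Put $u=4\rho^2/h$, so that $u=1$ at $x_1$. Uniformly for $r\in[1,2]$ and $u\in[1/2,1]$, formula \eqref{eq:ac} gives
\[
a=1+1/u+O(h),\qquad c=1-ah/r+O(h^2)>0.
\]
Since $|c-a\omega|^2=c^2-2ac\eta+a^2\eta$, formula \eqref{eq:succ} yields
\[
\frac{u^+}{u}=1+2ah\Big(\frac2u-2-\frac1r\Big)+O(h^2),\qquad r^+-r=\frac{(1+u)(1+4r)}{4r^2}h^2+O(h^3).
\]
For small $h$, the variable $u$ therefore changes by $O(h)$ in each step, decreases when $u\ge0.9$, and increases when $u\le0.6$. Hence $u^+\in[1/2,1]$. Also $h^2/2\le r^+-r\le3h^2$. By induction, the successors $x_2,\dots,x_N$ exist and satisfy
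\[
h/8\le|\xi_k|^2\le h/4,\qquad1\le r_k\le4/3,\qquad r_N\ge1+1/20.
\]
Let $T$ be given by Lemma \ref{lm:screw}(b). Since $\norm{p(t)}$ is nondecreasing, every point of the path lies on the axis $\xi=0$, or has norm at most $1+h$, or has norm at least $5/2$. For small $h$, its distance from $x_N$ is thus at least $\sqrt{h/8}\ge N^{-1/4}/5$. For $t\ge6\sqrt N=2/h$ we have $\norm{p(t)}\ge2$, while $\norm{x_N}\le3/2$.

Each step rotates $\xi$ by the angle $\arg(c-a\omega)=-2a\sqrt h\,(1+o(1))$, which lies in $[-7\sqrt h,-3\sqrt h]$. A block of $\lceil1/(4\sqrt h)\rceil$ steps therefore rotates $\xi$ by an angle of size between $3/4$ and $2$. It moves the iterate by at least $\sqrt{h/8}\,\sin(3/4)\ge N^{-1/4}/9$. The number of such blocks is $(4/\sqrt3+o(1))N^{3/4}$.

(b) \emph{A zigzag that loses stability at step $N$.} Take $\omega=1$ and real $\xi$. Then \eqref{eq:succ} becomes
\begin{equation}\label{eq:zig}
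\Delta:=r^+-r=\frac{h^2+\rho^2}{r+h},\qquad\xi\xi^+=-h(h-\Delta).
\end{equation}
We solve these equations backward from $x_N=(2,\sqrt h/2)$, and check the condition $c\ge0$ at the end.

Given $r^+\ge1+h$ and $\xi^+\ne0$, substitute $r=r^+-\Delta$ and $\xi=-h(h-\Delta)/\xi^+$ into $\Delta(r+h)-h^2-\xi^2$. The result is negative at $\Delta=0$ and positive at $\Delta=h$. So \eqref{eq:zig} has a solution with $\Delta\in(0,h)$, $r\ge1$ and $\xi\neq0$.

Suppose that $x_n,\dots,x_N$ have been constructed in this way, and put $\rho_k=|\xi_k|$. Then $\rho_k\rho_{k+1}=h(h-\Delta_k)<h^2$. Call $k$ \emph{large} if $\rho_k\ge2h$. The index $N$ is large and $N-1$ is not. If $k\le N-2$ is large, then $\rho_{k+1}\le h/2$, so $\Delta_{k+1}\le\Delta_k/4$ by \eqref{eq:zig}. Hence
\[
\frac{\rho_{k+2}}{\rho_k}=\frac{h-\Delta_{k+1}}{h-\Delta_k}\ge1+\frac{3\Delta_k}{4h}\ge\exp\Big(\frac{\Delta_k}{2h}\Big),
\]
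and $k+2$ is large too. The large indices thus form a progression of difference $2$ ending at $N$, along which $\rho_k$ increases. It follows that $\rho_k^2\le h/4$ for all $k$, and that
\[
\sum_{k<N,\ k\text{ large}}\Delta_k\le2h\log\frac{\rho_N}{2h}\le h\log(1/h).
\]
All other indices have $\Delta_k\le5h^2$. So $r_n\ge2-5/9-h\log(1/h)\ge1+h$ for small $h$, and the construction continues down to $n=1$.

It remains to check that $c\ge0$. The identities $cr+ah=r^+$ and $a-c=\rho^+/\rho$ give
\[
c(r+h)=r^+-\frac{(\rho^+)^2}{h-\Delta}.
\]
This is positive, since $(\rho^+)^2\le h/4$ and $\Delta\le h^2+h/4\le h/2$. Lemma \ref{lm:screw}(b) now applies, and $\norm{v_N}\ge\rho_N\ge N^{-1/4}/4$.
\end{proof}

Our last result shows that the projection in Step 1 of Algorithm 1 cannot be omitted, however small the inertia is.

\begin{proposition}[One unsafeguarded inertial step]\label{pr:inertia}
Fix $\alpha\in(0,1)$. Modify the method \eqref{eq:ss} with $\lambda=1$ by computing $(y_1,v_1)$ at $x_1+\alpha(x_1-x_0)$ instead of $x_1$. This is an admissible instance of \emph{\cite[Algorithm 1]{ANGM}}. There is $\gamma>0$, depending only on $\alpha$, with the following property. For every $n$, there is a maximal monotone operator on $\R^3$ with $d_0\le3$ such that $x_2,\dots,x_n$ are at distance at least $\gamma$ from the Tikhonov path, and the iterates make $n$ jumps of length $\gamma$.
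\end{proposition}
\begin{proof}
Let $\eta>0$ be small, and put $\omega=\eta+i\sqrt{\eta(1-\eta)}$, $h=\eta^2$ and $b=h^2$. Consider the screw pairs with $1\le r\le1+\alpha/2$ and $|\xi|\le1$, the pair $((3,0),0)$, and
\[
(y_0,v_0)=\big((1,0),(-1,0)\big),\qquad(y_1,v_1)=\big((1+\alpha+b,\,b),(-b,-b)\big).
\]
A screw pair has product $(r+h-1)(1-h)$ with $(y_0,v_0)$, and product at least $(\alpha/2-h)(h-b)-b-b^2$ with $(y_1,v_1)$. The product of the latter two pairs is $(\alpha+b)(1-b)-b^2$. The products with $((3,0),0)$ are $h(3-r-h)$, $2$ and $b(2-\alpha-2b)$. All of these are nonnegative for small $\eta$. Let $T$ be a maximal monotone extension.

Then $x_1=(1,0)$, and the inertial point is $(1+\alpha,0)=y_1+v_1$. So
\[
W_1=\{r\ge1\},\qquad H_1=\{r+\operatorname{Re}\xi\ge1+\alpha+2b\},\qquad x_2=(1,\alpha+2b),
\]
where we used $\alpha+2b<1$. For $r\in[1,2]$ and $\rho\in[\alpha/2,1]$, formula \eqref{eq:ac} gives $a=1+O(\eta)$ and $c=1+O(\eta)$. By Lemma \ref{lm:screw}(a), each further step increases $r$ by $O(\eta)$, changes $\rho$ by $O(\eta)$, and rotates $\xi$ by $-\sqrt\eta\,(1+o(1))$.

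Hence $r_k=1+o(1)$ and $\rho_k=\alpha+o(1)$ as $\eta\to0$, uniformly for $2\le k\le\eta^{-3/4}$. The total angle over these steps has size $(1+o(1))\eta^{-1/4}$. This gives arbitrarily many jumps of length $\alpha$.

As in the proof of Theorem \ref{th:sharp}(a), every point of the path with norm in $[1+h,1+\alpha/2]$ lies on the axis. The iterates above are at distance $\alpha+o(1)$ from the axis, and their norm is $\sqrt{1+\alpha^2}+o(1)$. Since $1<\sqrt{1+\alpha^2}<1+\alpha/2$, their distance from the path is bounded below in terms of $\alpha$ alone.
\end{proof}

\end{document}
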